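# Defensive sampling for every unbiased rule with nonnegative weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Defensive mixtures and control variates make importance sampling safe, but the guarantee is about independent points. We extend it to any unbiased randomized quadrature rule with nonnegative weights, such as a shifted lattice, a scrambled net or a systematic sample. Given such a rule with $n$ nodes and a positive density $q$, we construct an adaptive unbiased estimate of $\int f$. For every integrable $f$, its variance is no larger than that of $R$ replicates of the rule, and no larger than that of $M$ independent draws from $q$. The expected number of evaluations of $f$ is at most $(1+\epsilon)(nR+M)+O(\epsilon^{-5}n)$, in any dimension. Other computation is not counted. For a shifted grid, $(n-1)R+M$ evaluations are necessary in the worst case, and a method that picks its points in advance needs at least $n(M-1)/4$. No bound of this kind holds in general if weights may be negative, or if independent sampling is replaced by a second arbitrary rule. The main tool is a form of positivisation based on the ballot theorem.

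KEY WORDS: adaptive sampling, ballot theorem, control variates, gain coefficient, multiple importance sampling, randomized quasi-Monte Carlo

## 1 Introduction

This paper asks which Monte Carlo methods can be insured against failure. The task is to estimate

$$I=\int_{(0,1)^d}f(x)\,dx$$

from values of an integrable function $f$.

For importance sampling the question was answered by Owen & Zhou (2000), building on Hesterberg (1995) and Veach & Guibas (1995). They take $n_j$ points from each of several densities $p_j$, weight by the mixture density, and use the $p_j$ as control variates. With optimal coefficients the variance is at most $\min_j\sigma_j^2/n_j$, where $\sigma_j^2$ is the variance of one importance sample from $p_j$. By paying for all of the methods one gets the accuracy of the best, without having to know which it is. With estimated coefficients their guarantee is asymptotic.

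Many of the most accurate methods do not use independent points. Randomized quasi-Monte Carlo, antithetic sampling and systematic sampling all rely on cancellation among dependent points. They can beat independent sampling by orders of magnitude (Owen 2026), and they can also fail badly. A randomly shifted lattice of $n$ points is no better than a single point for an integrand with the wrong periodicity. These methods need insurance too, but reweighting their points one at a time can destroy the cancellation.

Let $Q$ be any unbiased rule with $n$ random nodes and nonnegative weights, and let $V$ be its variance for $f$. Let $\sigma^2$ be the variance of one importance sample from a density $q>0$. For any $R\ge1$, $M\ge1$ and $0<\epsilon\le1$ we construct an estimate with

$$E(\hat I)=I,\qquad \operatorname{Var}(\hat I)\le\min\Big\{\frac VR,\ \frac{\sigma^2}M\Big\}\tag{1}$$

for every integrable $f$. The expected number of evaluations of $f$ is at most

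$$(1+\epsilon)(nR+M)+C\epsilon^{-5}n,\tag{2}$$

where $C$ is an absolute constant. Here $nR+M$ is the cost of simply running both methods.

With $R=1$, $M=n$ and $q=1$, the result says that a constant factor in cost makes any such rule as safe as plain Monte Carlo. No integrand loses accuracy, so every convergence rate known for the rule's variance is retained. With many replicates and $M$ a small fraction of $nR$, the insurance takes only a small fraction of the budget.

Earlier guarantees for dependent points concern particular constructions. They bound the gain, which is the largest possible value of $nV/\sigma^2$ for $q=1$. The gain is at most $e$ for scrambled Faure nets (Owen 1997), but can be exponential in $d$ for scrambled Sobol' points (Pan & Owen 2023). It is $O(\log d)$ for scrambled Halton points (Owen & Pan 2024) and for the coarse scrambling of Suzuki (2025). Bansal & Jiang (2025) construct points that meet both Monte Carlo and quasi-Monte Carlo error bounds, up to logarithmic factors. None of these results makes a given rule safe while keeping its variance on each integrand. In computer graphics, Grittmann, Georgiev, Slusallek & Křivánek (2019) observe that multiple importance sampling can waste the benefit of stratification, and they adjust its weights using estimated variances. We show below that no reweighting of a sample chosen in advance can give (1) at a cost like (2).

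Our results count evaluations of $f$ only. The number of evaluations is random, and our bound on $C$ is too large to be a practical guide. We report no numerical experiments.

Section 2 gives the definitions and an example of the difficulty. The idea for overcoming it is to treat a whole replicate of $Q$ as one point in a new importance sampling problem. Section 3 shows how to sample replicates in proportion to the size of their deviation from a trial value, while evaluating very little of the replicates that are rejected. Section 4 combines this sampler with two others through the balance heuristic, and adds one control variate. Section 5 chooses the parameters from data and proves (1) and (2). Section 6 replaces $q$ by several densities.

Section 7 gives three examples that mark the limits of the result. The first shows that the leading term of (2) is sharp for large $n$, and that adaptive sampling is essential. The second shows that two arbitrary rules cannot be insured against each other. The third shows that negative weights must be excluded.

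## 2 Rules and replicates

### 2.1 Positive rules

A *rule* with $n$ nodes is a random sum

$$Q(\phi)=\sum_{i=1}^nw_i\phi(X_i)$$

such that $E(Q(\phi))=\int\phi$ for every integrable $\phi$. The joint distribution $P$ of the nodes and weights does not depend on $\phi$, and is otherwise arbitrary. The rule is *positive* if all $w_i\ge0$. The weights need not sum to one, so importance sampling driven by randomized quasi-Monte Carlo points is included.

A draw from $P$ is a *replicate*. A replicate is *completed* when $f$ has been evaluated at all of its nodes of positive weight. For a probability density $q$ that is positive everywhere, we write

$$V=\operatorname{Var}(Q(f)),\qquad\sigma^2=\int\frac{(f-Iq)^2}{q}.$$

Either of these may be infinite.

An estimator may use a random seed, and may choose each point after seeing the earlier values of $f$. It is *nonadaptive* if its points, and their number, depend only on the seed. Its *cost* is the number of evaluations of $f$.

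Operations that do not involve $f$ are free. They include integrating known functions and sampling from $P$ reweighted by a known function. When $Q(q)=1$ always, as it is for weights summing to one and $q=1$, the method of Theorem 1 needs no such reweighting and uses only independent replicates. The letter $C$ denotes absolute constants whose values may change from line to line.

### 2.2 A shifted grid

Take $d=1$, $q=1$, $w_i=1/n$ and $X_i=(i-1+U)/n$, with $U$ uniform on $(0,1)$. Cut the $i$th interval of length $1/n$ into $K$ equal cells $(i,1),\dots,(i,K)$. Call the cells $(1,j),\dots,(n,j)$ *column* $j$. If $f$ is constant on cells, then $Q(f)$ is the mean of a randomly chosen column.

Let $f_j$ be the indicator of column $j$, and let

$$f_{ij}=f_j-n\,1_{\text{cell }(i,j)}.\tag{3}$$

For $f_j$ we have $I=1/K$, and the rule is no better than one random point. For $f_{ij}$ we have $I=0$, and the rule is exact.

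Suppose that $R\ll K\ll M\ll nK$. For both integrands, $R$ replicates usually all return zero. For both, $M$ independent points usually show a fraction near $1/K$ of ones and miss the negative cell. To satisfy (1) we must believe the independent points for $f_j$ and the replicates for $f_{ij}$, but the data look the same.

The remedy is to complete a replicate that the independent points make look suspicious. In this example it is easy to see which one. In general the deviation of a replicate can be buried in noise, and we need a cheap way to find it.

### 2.3 Poisson sampling

It is convenient to let observations arrive as a Poisson process in continuous time, with a finite intensity measure $\nu$ per unit time. The sum of an integrable function $\phi$ over one unit of time has mean $\int\phi\,d\nu$ and variance $\int\phi^2d\nu$.

We also use Wald's identities. Let $t^\star$ be a stopping time with finite mean. The sum of a nonnegative $\phi$ up to time $t^\star$ has mean $E(t^\star)\int\phi\,d\nu$. For square integrable $\phi$, that sum minus $t^\star\int\phi\,d\nu$ has second moment $E(t^\star)\int\phi^2d\nu$.

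## 3 Positivisation

Owen & Zhou (2000) treat a signed integrand by sampling its positive and negative parts separately. We need to do this for a function whose value is a sum of $n$ unknown terms. The positive part of a sum cannot be found term by term, but it can be sampled.

### 3.1 A ballot test

The next identity is a classical form of the ballot theorem; see Kac (1954), Spitzer (1956) and Takács (1967). We include the short proof.

**Lemma 1** *Put real numbers $z_1,\dots,z_\ell$ in uniformly random order, and let $S_j$ be the sum of the first $j$. Then for $1\le j\le\ell$,*

$$E\Big(\min_{1\le i\le j}S_i\Big)_+=E\Big(\frac{S_j}j\Big)_+.$$

**Proof:** It is enough to average over the $j$ cyclic shifts of the first $j$ terms. If $S_j\le0$, both sides vanish. Otherwise extend these $j$ terms periodically, write $S_i$ for the partial sums of the extended sequence, and let $m_t=\min_{i>t}S_i$. Because $S_{i+j}=S_i+S_j>S_i$, the smallest partial sum of the shift starting after position $t$ is $m_t-S_t$. From $m_{t-1}=\min(S_t,m_t)$ we get $(m_t-S_t)_+=m_t-m_{t-1}$. The sum of this over $t=1,\dots,j$ is $m_j-m_0=S_j$. □

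Now suppose that all $|z_i|\le1$. The *ballot test* draws $U$ uniformly on $(0,1)$ and reads the $z_i$ in random order. It continues as long as the partial sums are all above $U$, or all below $-U$. It accepts if this is still true after all $\ell$ terms.

**Lemma 2** *Let $\bar z$ be the mean of the $z_i$, and let $s_z^2=\ell^{-1}\sum_i(z_i-\bar z)^2$. The ballot test accepts with probability $|\bar z|$. The expected number of terms it reads is at most*

$$1+\ell|\bar z|+2\sqrt\ell\,s_z.$$

**Proof:** Apply Lemma 1 to the $z_i$ and to the $-z_i$. Since $|S_1|\le1$, the test survives $j$ terms with probability

$$E(S_j/j)_++E(S_j/j)_-=E|S_j/j|.$$

For $j=\ell$ this is $|\bar z|$. In general it is at most $|\bar z|+s_z/\sqrt j$, because sampling without replacement gives $\operatorname{Var}(S_j/j)\le s_z^2/j$. Sum over $1\le j<\ell$, and add one for the first term. □

The term $\ell|\bar z|$ is the expected cost of reading the lists that are accepted. The remaining cost is only of order $\sqrt\ell$.

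### 3.2 Importance sampling of replicates

From here through Section 6, $Q$ is a positive rule. Fix a number $b$, an integrable function $h$ and a threshold $\tau\ge0$. We think of $b$ as a guess at $I$ and of $h$ as a guess at $f$. Put

$$y=\frac{f-h}q,\qquad\Omega=\{x:|y(x)|>\tau\},\qquad g=y\,1_{\Omega^c},\qquad\tilde f=h+qg.$$

Points of $\Omega$ are *spikes*. The trimmed integrand $\tilde f$ equals $h$ at the spikes and $f$ elsewhere. For a replicate $Q$ let

$$a(Q)=Q(f)-b,\qquad c(Q)=Q(\tilde f)-b.$$

The analysis uses four numbers that the algorithm does not know:

$$G=E|c(Q)|,\qquad\Gamma=G+\frac\tau n,\qquad s^2=\int g^2q,\qquad\kappa=n\int\min\Big(\frac{y^2}{\tau^2},1\Big)q.$$

When $\tau=0$, the minimum is read as $1_{y\ne0}$. In every case

$$ns^2\le\kappa\tau^2,\qquad n\int_\Omega q\le\kappa.\tag{4}$$

**Lemma 3** *One can generate a Poisson process of completed replicates with intensity $|c(Q)|P(dQ)$ per unit time, at an expected cost of at most $5n(1+\kappa)\Gamma$ per unit time.*

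**Proof:** For a replicate $Q$ put

$$Z=Q(q),\qquad\theta=Q(h)-b,\qquad L=|\theta|+2\tau Z.$$

These do not involve $f$. Propose replicates with intensity $L\,P(dQ)$.

Give node $i$ the mass $w_iq(X_i)$, so that the masses sum to $Z$. Split each node of positive mass into $\lceil nw_iq(X_i)/Z\rceil$ equal pieces. There are at most $2n$ pieces, each of mass at most $Z/n$. Add empty pieces to make exactly $2n$. To a piece of mass $\mu$ at the node $X_i$, attach the number

$$z=\frac{\theta+2n\mu\,g(X_i)}L.$$

An empty piece gets $z=\theta/L$. Reading one number costs at most one evaluation. We have $|z|\le1$, $\bar z=c(Q)/L$, and

$$s_z^2\le\frac1{2n}\sum_{\text{pieces}}\frac{(2n\mu g)^2}{L^2}\le\frac{2Z\,Q(qg^2)}{L^2}.$$

Apply the ballot test to these numbers. The accepted replicates are completed, and by Lemma 2 their intensity is $|c(Q)|P(dQ)$. The expected cost per unit time is at most

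$$E\Big(L+2n|c(Q)|+4\sqrt{nZ\,Q(qg^2)}\Big)\le E(L)+2nG+4\sqrt n\,s,$$

by the Cauchy–Schwarz inequality and $E(Z)=1$. From $|\theta|\le|c(Q)|+\tau Z$ we get $E(L)\le G+3\tau$. By (4) the cost is therefore at most

$$3nG+(3+4\sqrt\kappa)\tau\le5(1+\kappa)(nG+\tau).\qquad\square$$

## 4 Multiple importance sampling of replicates

Fix a rate $\rho\ge0$. We run three independent sampling techniques, with the following intensities per unit time.

1. Draw replicates with intensity $R\,P(dQ)$, and complete them.
2. Draw replicates with intensity $M\,Q(q)P(dQ)$. In each, choose one node with probability $w_iq(X_i)/Q(q)$, and evaluate $f$ there. If the node is a spike, complete the replicate. If not, discard the replicate and keep the node as an *ordinary point*.
3. Run the sampler of Lemma 3 at $\rho$ times its speed.

Because $Q$ is unbiased, the nodes chosen by the second technique have intensity $Mq(x)\,dx$. They are an importance sample from $q$. The ordinary points have intensity $Mq1_{\Omega^c}\,dx$. The completed replicates delivered by the three techniques form a Poisson process independent of the ordinary points. Its intensity is $\pi(Q)P(dQ)$, where

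$$\pi(Q)=R+M\,Q(q1_\Omega)+\rho\,|c(Q)|.\tag{5}$$

Although $\pi$ depends on $f$, it can be computed for any completed replicate. This device is used in the adaptive cluster sampling of Thompson (1990), which the second technique resembles. Weighting by $1/\pi$ is the balance heuristic of Veach & Guibas (1995).

Attach a pair $(u,v)$ to each observation:

$$(u,v)=\Big(\frac{a(Q)}{\pi(Q)},\ \frac{c(Q)}{\pi(Q)}\Big)\ \text{ for a replicate},\qquad(u,v)=\Big(0,\ -\frac{y(x)}M\Big)\ \text{ for an ordinary point}.$$

Let $\nu$ be the intensity measure of these pairs. It is finite, and

$$\int u\,d\nu=I-b,\qquad\int v\,d\nu=E(c(Q))-\int gq=\int h-b.$$

The second integral is known, so $v$ is a control variate. Summing over one unit of time, define

$$\hat I_\lambda=b+\sum(u-\lambda v)+\lambda\Big(\int h-b\Big).\tag{6}$$

This is unbiased for every fixed $\lambda$, with variance

$$W(\lambda)=\int(u-\lambda v)^2d\nu=E\Big(\frac{(a-\lambda c)^2}\pi\Big)+\frac{\lambda^2s^2}M.$$

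As in Owen & Zhou (2000), we exhibit one coefficient for each of the competing methods. Write $\sigma_h^2=\int(f-h)^2/q=\int y^2q$.

**Proposition 1** *For all $\tau\ge0$ and $\rho\ge0$,*

$$W(0)\le\frac{V+(b-I)^2}R,\qquad W(1)\le\frac{\sigma_h^2}M.$$

**Proof:** The first bound follows from $\pi\ge R$. For the second, the weights are nonnegative, so the Cauchy–Schwarz inequality and (5) give

$$(a-c)^2=Q(qy1_\Omega)^2\le Q(q1_\Omega)\,Q(qy^21_\Omega)\le\frac\pi M\,Q(qy^21_\Omega).$$

Therefore $MW(1)\le\int_\Omega y^2q+s^2=\sigma_h^2$. □

Proposition 1 makes no use of the third technique. The purpose of that technique is to keep the control variate small. When $\rho>0$, every observation satisfies

$$|v|\le\omega\equiv\max(1/\rho,\ \tau/M).\tag{7}$$

This will let us estimate $\lambda$ cheaply, however heavy the tails of $f$ are.

Put $\xi=\rho\Gamma$. By (4) and Lemma 3, the expected cost of the three techniques per unit time is at most

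$$\Lambda=nR+M+M\kappa+5n(1+\kappa)\xi.\tag{8}$$

## 5 Defensive sampling for a positive rule

It remains to choose $\tau$, $\rho$ and $\lambda$. Keep $b$ and $h$ fixed. Fix an integer $k\ge1$, and suppose for now that $R\ge1$ and $M\ge nR/k$. Let

$$T=R+M/n$$

be the budget measured in replicates. The method has four steps, each using fresh random numbers.

**Step 1.** Draw $kn$ independent points $x_i$ from $q$, and set $\tau^2=\sum_iy(x_i)^2$.

**Step 2.** Run the sampler of Lemma 3 alongside an independent Poisson clock of rate $\tau/n$. Let $\rho$ be the time at which the number of accepted replicates plus clock ticks reaches $r=3+\lfloor T/k\rfloor$.

**Step 3.** Set $\delta=\tau^2/(k^2nM)$. Run the three techniques until the first time $t^\star$ at which

$$J(t)=\delta t+\sum_{\text{up to }t}v^2$$

is at least $k\omega^2$. Let $\tilde\lambda=\sum_{\text{up to }t^\star}uv\,/J(t^\star)$, and let $\hat\lambda$ be the point of $[0,1]$ nearest to $\tilde\lambda$.

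**Step 4.** Run the three techniques for one unit of time, and return $\hat I=\hat I_{\hat\lambda}$.

There is one degenerate case. We have $\Gamma=0$ exactly when $\tau=0$ and $Q(h)=b$ almost surely, and this can be recognized after Step 1. Then $v=0$, and $W$ does not depend on $\lambda$. We skip Steps 2 and 3 and take $\rho=\hat\lambda=0$.

Otherwise the events in Step 2 arrive at rate $\Gamma$. Thus $\xi=\rho\Gamma$ has the gamma distribution with shape $r$ and scale one, whatever the value of $\tau$. Huber (2017) uses a waiting time in the same way. Step 3 is a ridge regression, stopped when it has gathered a fixed amount of information, as in Lai & Siegmund (1983).

### 5.1 The threshold

**Lemma 4** *In Step 1, $E(\tau^2)=kn\sigma_h^2$, $E(\kappa)\le4/k$ and $E(\kappa^2)\le20$.*

**Proof:** The first claim is immediate. For the others, let $\psi(t)=\int\min(y^2/t^2,1)q$. This function is continuous and nonincreasing on $[0,\infty)$, it tends to zero, and $k\kappa=kn\psi(\tau)$.

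Take $0<x\le kn\psi(0)$, and let $t$ be the largest solution of $kn\psi(t)=x$. If $k\kappa\ge x$, then $\tau\le t$. In that case the $kn$ independent variables $\min(y(x_i)^2/t^2,1)$ sum to at most one. Since $e^{-z}\le1-z/2$ on $[0,1]$, Markov's inequality gives

$$\Pr(k\kappa\ge x)\le e\,(1-\psi(t)/2)^{kn}\le e^{1-x/2}.$$

For larger $x$ the probability is zero. Integrating the bound $\min(1,e^{1-x/2})$ gives $E(k\kappa)\le4$ and $E((k\kappa)^2)\le20$. □

### 5.2 The control variate coefficient

Let $H=\int v^2d\nu+\delta$. When $\Gamma>0$ this is positive and finite.

**Lemma 5** *Condition on Steps 1 and 2, with $\Gamma>0$. Then*

$$E(t^\star)\le\frac{(k+1)\omega^2}H,\qquad E(W(\hat\lambda))\le\Big(1+\frac2k\Big)\min\{W(0),\ W(1)+\delta\}.$$

**Proof:** By (7), $J(t)\le(k+1)\omega^2$ for $t\le t^\star$. Wald's identity at the time $\min(t,t^\star)$ gives $H\,E(\min(t,t^\star))\le(k+1)\omega^2$. Letting $t\to\infty$ proves the first claim.

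Because $\nu$ is finite and $v$ is bounded, $W$ is finite everywhere or nowhere. We may assume that it is finite. Put $\lambda^\star=\int uv\,d\nu/H$. Then

$$W_\delta(\lambda)\equiv W(\lambda)+\delta\lambda^2=W_\delta(\lambda^\star)+H(\lambda-\lambda^\star)^2.$$

Next,

$$J(t^\star)(\tilde\lambda-\lambda^\star)=\sum_{\text{up to }t^\star}v(u-\lambda^\star v)-\lambda^\star\delta\,t^\star.$$

Since $\int v(u-\lambda^\star v)\,d\nu=\lambda^\star\delta$, Wald's second identity shows that the right side has second moment

$$E(t^\star)\int v^2(u-\lambda^\star v)^2d\nu\le\frac{(k+1)\omega^4}H\,W(\lambda^\star).$$

Using $J(t^\star)\ge k\omega^2$, we obtain

$$H\,E\big((\tilde\lambda-\lambda^\star)^2\big)\le\frac{k+1}{k^2}W(\lambda^\star)\le\frac2k\min_\lambda W_\delta(\lambda).$$

Finally, either $\hat\lambda$ minimizes $W_\delta$ on $[0,1]$, or $|\hat\lambda-\lambda^\star|\le|\tilde\lambda-\lambda^\star|$. In both cases

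$$W(\hat\lambda)\le W_\delta(\hat\lambda)\le\min_{0\le\lambda\le1}W_\delta(\lambda)+H(\tilde\lambda-\lambda^\star)^2.$$

Take expectations, and bound the minimum by the values at $0$ and $1$. □

### 5.3 Variance and cost

**Proposition 2** *Let $R\ge1$ and $M\ge nR/k$. For every integrable $f$, the estimate from Steps 1–4 is unbiased, and*

$$\operatorname{Var}(\hat I)\le\Big(1+\frac2k\Big)\min\Big\{\frac{V+(b-I)^2}R,\ \Big(1+\frac1k\Big)\frac{\sigma_h^2}M\Big\}.$$

*Its expected cost is at most $(1+C/k)(nR+M)+Ck^5n$. Also $E|\hat I|\le4(|b|+\int|h|+\int|f|)$.*

**Proof:** The bound on $E|\hat I|$ follows by taking absolute values term by term in (6), using $0\le\hat\lambda\le1$. Given Steps 1–3, the estimate has mean $I$ and variance $W(\hat\lambda)$. Hence it is unbiased, with variance $E(W(\hat\lambda))$. By Lemma 4, $E(\delta)=\sigma_h^2/(kM)$. The variance bound now follows from Lemma 5 and Proposition 1. In the degenerate case, $W(\hat\lambda)=W(0)=W(1)$ and Proposition 1 suffices.

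Step 1 costs $kn$. Given $\tau$, Step 2 has expected cost at most $5n(1+\kappa)r$, by Lemma 3 and Wald's identity. Step 4 has expected cost at most $E(\Lambda)$. Using Lemma 4 and $nr\le3n+(nR+M)/k$, these three steps together cost at most

$$(1+C/k)(nR+M)+Ckn$$

in expectation.

For Step 3, condition on $\tau$ and $\rho$, and put $D=(1+\kappa)(T+\xi)$. From (8), (5) and (4),

$$\Lambda\le5nD,\qquad E(\pi(Q))\le R+M\kappa/n+\xi\le D.$$

The Cauchy–Schwarz inequality gives $\int v^2d\nu\ge E(c^2/\pi)\ge G^2/D$. Since $M/n\le D$, we also have $\delta\ge(\tau/n)^2/(k^2D)$. Therefore

$$H\ge\frac{G^2+(\tau/n)^2}{k^2D}\ge\frac{\Gamma^2}{2k^2D}.$$

The assumption on $M$ gives $T\le2kM/n$, so that $\tau/M\le n\Gamma/M\le2k\Gamma/T$. Hence

$$\omega^2\le\Gamma^2\Big(\frac1{\xi^2}+\frac{4k^2}{T^2}\Big).$$

By Wald's identity and Lemma 5, the conditional expected cost of Step 3 is at most

$$\frac{\Lambda(k+1)\omega^2}H\le20\,nk^3(1+\kappa)^2(T+\xi)^2\Big(\frac1{\xi^2}+\frac{4k^2}{T^2}\Big).\tag{9}$$

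The unknown scale $\Gamma$ has cancelled. Because $r\ge\max(3,T/k)$, $r\le3+T$ and $T\ge1$, we have, given $\tau$,

$$E(\xi^{-2})=\frac1{(r-1)(r-2)}\le\frac{9k^2}{2T^2},\qquad E(\xi^2)=r(r+1)\le20T^2.$$

Using $(T+\xi)^2\le2T^2+2\xi^2$, the mean of (9) over $\xi$ is at most $Cnk^5(1+\kappa)^2$. By Lemma 4, its mean over $\tau$ is at most $Cnk^5$. □

**Theorem 1** *Let $Q$ be a positive rule with $n$ nodes, and let $q$ be a positive density. Let $R\ge1$, $M\ge1$ and $0<\epsilon\le1$. There is an adaptive estimator, depending only on these inputs, such that for every integrable $f$,*

$$E(\hat I)=I,\qquad\operatorname{Var}(\hat I)\le\min\Big\{\frac VR,\ \frac{\sigma^2}M\Big\},$$

*and the expected cost is at most $(1+\epsilon)(nR+M)+C\epsilon^{-5}n$.*

**Proof:** Let $b$ be the average of $Q(f)$ over $k$ independent replicates. Let $h=\beta q$, where $\beta$ is the average of $f/q$ over $k$ independent draws from $q$. These cost at most $kn+k$ evaluations, and

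$$E\big(V+(b-I)^2\big)=(1+1/k)V,\qquad E(\sigma_h^2)=\sigma^2+E\big((\beta-I)^2\big)=(1+1/k)\sigma^2.$$

Put $\eta=(1+2/k)(1+1/k)^2$. Apply Proposition 2 with this $b$ and $h$, and with

$$R'=\eta R,\qquad M'=\eta M+nR'/k$$

in place of $R$ and $M$. The estimate is integrable, because $b$ and $\beta$ are. Its conditional mean is always $I$. Its variance is therefore the mean of its conditional variance, which is at most both $V/R$ and $\sigma^2/M$.

Since $nR'+M'\le(1+C/k)(nR+M)$, the total expected cost is at most $(1+C/k)(nR+M)+Ck^5n$. Take $k=\lceil C/\epsilon\rceil$. □

Choosing $\epsilon=T^{-1/6}$ makes the cost $(nR+M)(1+O(T^{-1/6}))$. This is uniform over the integrand, the dimension, the density and the rule. We do not know the best exponent.

## 6 General mixtures

Proposition 2 allows any function $h$, so we may fit $h$ from a space of control variates. We use the following result of Chkifa & Dolbeault (2024, Theorem 1.1).

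Let $\mathcal H$ be an $m$-dimensional subspace of $L^2$ of a probability space. Let $N\ge m$ and $\gamma=(N+1)/m$. There is a randomized method that evaluates any $\phi\in L^2$ at $N$ points and returns $\hat\phi\in\mathcal H$ with

$$E\|\phi-\hat\phi\|^2\le\Big(1+\frac1{\gamma(1-\gamma^{-1/4})^7}\Big)\min_{\chi\in\mathcal H}\|\phi-\chi\|^2.\tag{10}$$

For $N=128km$, the factor in (10) is at most $1+1/k$.

**Theorem 2** *In the setting of Theorem 1, let $h_1,\dots,h_m$ be known functions with $\int h_j^2/q<\infty$. There is an estimator that, for every $f$ with $\int f^2/q<\infty$, is unbiased and satisfies*

$$\operatorname{Var}(\hat I)\le\min\Big\{\frac VR,\ \frac1M\min_{\beta}\int\frac{(f-\sum_j\beta_jh_j)^2}q\Big\}.$$

*Its expected cost is at most $(1+\epsilon)(nR+M)+C\epsilon^{-5}n+C\epsilon^{-1}m$.*

**Proof:** We may assume that the $h_j$ are linearly independent. Apply (10) under the density $q$, with $\phi=f/q$, $\mathcal H$ spanned by the $h_j/q$, and $N=128km$. Put $h=q\hat\phi$. Then $E(\sigma_h^2)$ is at most $1+1/k$ times the minimum over $\beta$ above. Also $E\int|h|\le(E\|\hat\phi\|^2)^{1/2}<\infty$. The proof of Theorem 1 applies with this $h$. □

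Now take densities $p_1,\dots,p_m$ whose sum is positive everywhere, and sample sizes $n_j\ge1$. Let $M=\sum_jn_j$, $q=\sum_jn_jp_j/M$ and $h_j=p_j$. With $\sigma_j^2=\int(f-Ip_j)^2/p_j$, we have $\int(f-Ip_j)^2/q\le M\sigma_j^2/n_j$. If at least one $\sigma_j^2$ is finite, then Theorem 2 applies and gives

$$\operatorname{Var}(\hat I)\le\min\Big\{\frac VR,\ \frac{\sigma_1^2}{n_1},\ \dots,\ \frac{\sigma_m^2}{n_m}\Big\}.$$

This is the bound of Owen & Zhou (2000), with an arbitrary positive rule as one more component. It holds at finite sample sizes, with every coefficient estimated and no bias. Taking $h_j$ to be $q$ times the indicator of a stratum insures the rule against proportional stratified sampling in the same way.

## 7 Examples

The examples in this section give lower bounds. They use step functions on $(0,1)$, and $q=1$. Each rests on the fact that an estimator satisfying (1) must be exact, with probability one, whenever the rule is exact.

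### 7.1 Example 1: the shifted grid

We return to the rule of Section 2.2. A run *touches* a column if it evaluates $f$ in at least one cell of that column. It *covers* the column if it evaluates $f$ in all $n$ cells.

**Theorem 3** *Let $Q$ be the shifted grid with $n\ge2$ nodes, let $R\ge1$, and let $M\ge2$ be an integer. Suppose that an estimator has mean squared error at most $\min\{V/R,\sigma^2/M\}$ for every step function.*

*(a) If it is nonadaptive, its expected cost is at least $n(M-1)/4$.*

*(b) If it is unbiased, the supremum of its expected cost over step functions is at least $(n-1)R+M$.*

**Proof:** (a) The integrands $f_{ij}$ of (3) have $V=0$ and $I=0$, so the estimator returns zero on them almost surely. If its points do not cover column $j$, then it sees the same values for $f_j$ as for some $f_{ij}$, and so it returns zero for $f_j$. That integrand has $I=1/K$ and $\sigma^2\le1/K$. Therefore

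$$\frac{\Pr(\text{column }j\text{ is not covered})}{K^2}\le\frac1{KM}.$$

The points do not depend on $j$, so the expected cost is at least $nK(1-K/M)$. Take $K=\lfloor M/2\rfloor$.

(b) Make $f$ random by giving the cells independent standard normal values and then subtracting the column means. Probabilities below are over both $f$ and the seed. This $f$ has $V=0$ and $I=0$, so the estimate is zero almost surely. The perturbed integrand $f^t=f+tf_j$ has

$$I=\frac tK,\qquad V=\frac{t^2(K-1)}{K^2},\qquad\sigma^2=V+\int f^2,$$

and $E\int f^2\le1$.

The runs on $f$ and $f^t$ agree until column $j$ is touched. If it is never touched, the estimate for $f^t$ is zero. Unbiasedness and the Cauchy–Schwarz inequality give

$$\frac{t^2}{K^2}\le\Pr(\text{touch }j)\Big(\frac{t^2}{K^2}+\frac{t^2(K-1)}{K^2M}+\frac1M\Big).$$

Letting $t\to\infty$, the run on $f$ touches column $j$ with probability at least $M/(M+K-1)$.

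Next consider the event that $(i,j)$ is the first unevaluated cell of column $j$ when the run ends. This event, and the estimate on it, are determined by the seed and the values in cells other than $(i,j)$. The other $n-1$ values in column $j$ have a nonsingular normal distribution, and passing from $f$ to $f^t$ only shifts its mean. The two distributions have the same null sets, and their total variation distance tends to zero with $t$.

Summing over $i$ gives two conclusions. First, the estimate for $f^t$ is almost surely zero unless column $j$ is covered. As before, for $t\ne0$,

$$\frac{t^2}{K^2}\le\Pr(\text{the run on }f^t\text{ covers }j)\,\frac{t^2}{K^2}\Big(1+\frac{K-1}R\Big).$$

Second, as $t\to0$ this probability tends to the one for $f$. So the run on $f$ covers column $j$ with probability at least $R/(R+K-1)$.

The cost is at least the number of columns touched, plus $n-1$ times the number covered. Its mean for the random $f$ is therefore at least

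$$\frac{KM}{M+K-1}+(n-1)\frac{KR}{R+K-1}.$$

Let $K\to\infty$. □

For $R=1$ and $M=n$, Theorem 1 uses $O(n)$ evaluations, while part (a) shows that a nonadaptive method needs order $n^2$. This is so even if the method is biased or nonlinear. It covers every choice of weights or fitted control variates applied to a sample fixed in advance. Part (b) shows that, for this rule, the cost in Theorem 1 can be brought within a factor $1+o(1)$ of the best possible as $n$ and $R+M/n$ tend to infinity.

### 7.2 Example 2: two paired rules

It is natural to ask whether independent sampling could be replaced in Theorem 1 by a second positive rule.

**Proposition 3** *For every integer $K\ge2$ there are two positive rules, each with two nodes, with the following property. Any estimator that is almost surely exact whenever one of the rules is exact has expected cost at least $\log_2(2K-1)$ for some step function.*

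**Proof:** Cut $(0,1)$ into equal cells numbered $0,\dots,2K-1$. The first rule picks one of the pairs $(0,1),(2,3),\dots$ at random, and averages $f$ over a uniform point from each cell of the pair. The second does the same with the pairs $(1,2),(3,4),\dots,(2K-1,0)$.

For $1\le j\le2K-1$, consider the integrand whose value on cell $i$ is

$$(-1)^i\,(i+2K\,1_{i<j}).$$

Apart from the pair $(j-1,j)$, each pair of the first rule sums to $-1$ and each pair of the second sums to $1$. For even $j$ the first rule is exact and $I=-1/2$. For odd $j$ the second is exact and $I=1/2$.

An evaluation in cell $i$ reveals only whether $i<j$, so the values of $j$ consistent with a run form an interval. To be exact, the estimator must reduce this interval to one point. For almost every seed it is thus a binary decision tree with $2K-1$ leaves, whose average depth is at least $\log_2(2K-1)$. Averaging over the seed completes the proof. □

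### 7.3 Example 3: negative weights

**Proposition 4** *For every integer $K\ge4$ there is a rule with four nodes and signed weights with the following property. Any estimator with mean squared error at most $\min\{V,\sigma^2/8\}$ for all step functions has expected cost at least $(\log_2K-2)/4$ for some step function.*

**Proof:** Let $N=2K$, and cut $(0,1)$ into equal cells $A_0,\dots,A_N,B_1,\dots,B_N$. Write $f(A)$ for the value of $f$ at a uniform point of the cell $A$. With $i$ uniform on $\{1,\dots,N\}$, put

$$Q(f)=\frac{(N+1)f(A_0)+N(N+1-i)\big(f(A_i)-f(A_{i-1})\big)+Nf(B_i)}{2N+1}.$$

Summation by parts shows that $Q$ is unbiased.

For $1\le j\le K$ let $\phi_j$ be the indicator of $A_j\cup\dots\cup A_N$. It has $I\ge1/4$ and $\sigma^2\le I$. The rule always returns zero for $\phi_j-(N+1-j)1_{B_j}$. Hence the estimator returns zero for $\phi_j$ unless it evaluates in $B_j$. The error bound gives $\Pr(\text{miss }B_j)\,I^2\le I/8$, so it evaluates in $B_j$ with probability at least $1/2$.

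Fix the seed, and let $t=\lfloor\log_2K\rfloor-2$. Over all integrands with values in $\{0,1\}$, the first $t$ evaluations involve fewer than $2^t\le K/4$ different points. For uniformly random $j$, they therefore reach $B_j$ with probability at most $1/4$. With probability at least $1/4$, the cost is at least $t+1$. □

In both propositions the number of nodes is fixed and $K$ is arbitrary. So no bound in terms of $n$, $R$ and $M$ is possible if either the independent sampler or the nonnegative weights are given up in Theorem 1.
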